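# Entity prompts act as deduplication: scaling laws for synthetic data on random knowledge graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Asking a language model to relate pairs of entities from a corpus gives synthetic data that scales better than paraphrases do. We prove a mechanism for this in a stylized model. The corpus has $V$ entities, and its relations are independent random permutations. The teacher is an *arbitrary* distribution over relation sequences of length $V^{o(1)}$, fixed independently of the corpus, and it answers a prompt by exact conditioning. The student memorizes the facts that it reads.

We show that entity prompting acts as deduplication. Averaged over the corpus, the answer to a random pair has asymptotically the law of the $R$-th *distinct* sample from the teacher, where $R$ is geometric with mean $V$. This gives the asymptotically exact accuracy curve of every such teacher, for up to $V^{7/6-\varepsilon}$ prompts.

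For nondegenerate memoryless teachers we also treat larger budgets. When their surprisals are evenly spread, accuracy is log-linear up to $V^2$ prompts or saturation. The slope does not depend on the subcritical temperature, while the slope for paraphrasing is proportional to it. Finally, we prove a logarithmic upper bound on every connected undirected corpus, for greedy teachers whose random fact costs have a nonincreasing density and for prompts enumerated entity by entity.

## 1 Introduction

A language model learns little from a small corpus by training on it directly. It learns much more from a large synthetic corpus derived from it, and the way this corpus is produced matters. Yang et al. (2024) introduced EntiGraph, which prompts a teacher model with pairs and triples of entities. They found that accuracy grows log-linearly in the number of synthetic tokens, and faster than under repeated paraphrasing.

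They suggested that the entity graph supplies a diversity that the teacher lacks, and proposed this principle for future study. Their mathematical model does not test it. That model has no teacher preferences and no paraphrasing baseline. Its logarithmic phase is a bound on a fixed interval which, as they point out, holds equally for other concave functions. So a basic question remains: *what does prompting with entities do to the distribution of a teacher's output?*

To illustrate, consider a teacher that has read a novel. Asked for a retelling, it returns to the main plot almost every time. Asked to connect two random characters, it must pass over its favorite passages until it finds one that fits. A passage that fails once fails every time, however likely it is. This suggests that the prompt discards repetitions, and that only the order in which *distinct* passages occur to the teacher matters.

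We prove this for a model in which documents are chains of facts. The difficulty is that the candidate chains are strongly dependent. About $V$ of them must be considered, the corpus may contain only $O(V)$ facts, and the teacher may make the chains overlap in any pattern.

Our contributions, in the model of §2, are as follows.

- **A deduplication law.** For every teacher, entity prompting asymptotically returns the $R$-th distinct sample, with $R$ geometric of mean $V$. This determines the accuracy curve up to $o(1)$ for $t\le V^{7/6-\varepsilon}$ prompts (§3).
- **Log-linear scaling and the gap to paraphrasing.** A memoryless teacher has relation probabilities $q_j^\beta$, with $\sum_j q_j=1$ and $\beta>1$. Under a nondegeneracy condition, entity prompting replaces $q_j^\beta$ by $q_j$, up to a factor $V^{o(1)}$, for all relations with $q_j\ge 1/V$. Evenly spread surprisals then give two log-linear curves whose slopes differ by the factor $\beta$ (§4).
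- **A bound for arbitrary corpora.** In a variant with undirected facts and random costs of nonincreasing density, pairing $k\ge2$ fixed entities with all others makes a greedy teacher state $O(V\log k)$ distinct facts in expectation (§5).

In this model, the prompt provides in one call what would otherwise take a long run of sampling and removing duplicates.

### 1.1 Related work

**Scaling of synthetic data.** Paraphrasing for pretraining was studied by Maini et al. (2024). Han et al. (2026) observe both log-linear growth and plateaus, and obtain a steeper slope by conditioning generation on questions. The graph model of Yang et al. (2024), also presented by Yang (2026), counts the pairs learned in a transitive closure. We instead count the source facts that the teacher restates. This memorizing student follows Hutter (2021). Dohmatob et al. (2024) use such a student to show how a generator with narrowed tails degrades scaling.

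**Sampling under random constraints.** Random hash constraints are a classical way to reach solutions other than the best one (Valiant and Vazirani, 1986; Ermon et al., 2013). Kool et al. (2019) sample from sequence models without replacement. If the endpoint of a chain were a fully random hash of the chain, Theorem 1(a) would be immediate. Our task is to show that the corpus behaves like such a hash on every list of short chains. The closest result that we know is that of Aamand and Thorup (2019) for simple tabulation hashing. Our proof uses the coincidence counting of Broder and Shamir (1987), and a switching coupling of the kind used in Poisson approximation (Barbour et al., 1992).

**Shortest paths with random weights.** On the complete graph, Aldous and Bhamidi (2010) show that the shortest-path flow through an edge of fixed length decays exponentially in that length. This is the closest precedent for Theorem 2, which allows general deterministic relation costs, positive temperature and polynomially rare facts. Our diameter estimate follows the weight-ordered exploration of Bordenave et al. (2019). Frieze and Pegden (2021) count the edges needed for all shortest paths in certain dense graphs. Theorem 3 concerns how the count depends on the number of sources, and one step uses the girth argument of Althöfer et al. (1993).

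## 2 Our model

### 2.1 Problem setup

Throughout, $V\to\infty$ and $L=\log V$. Other parameters may depend on $V$ unless they are called fixed.

**Corpus.** There are $V$ entities and $d$ relations. Relation $j$ is a uniformly random permutation $\sigma_j$ of the entities, and these permutations are independent. The *fact* $(u,j)$ is the directed edge $u\to\sigma_j(u)$ with label $j$.

A *word* $\omega$ is a sequence of relations. From a starting entity $x$, it defines a walk whose endpoint we write as $x\cdot\omega$. The document $(x,\omega)$ states the facts on this walk.

**Teacher.** A *teacher* is a random list $(\omega_1,\omega_2,\dots)$ of distinct nonempty words of length at most $\ell$. The list is independent of the corpus and the prompt, and is redrawn for each document. Past the end of the list, we take $\omega_r$ to be the empty word.

Any language model $P$ over such words gives a teacher: sample from $P$ repeatedly and list the words in order of first appearance. Then $\omega_1$ has law $P$. By rejection sampling, the first entry that satisfies a constraint has law $P$ conditioned on that constraint. A deterministic ranking of words gives a *greedy* teacher. We make no Markov or tail assumption.

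**Student.** The student memorizes every fact stated in $t$ documents, generated independently given the corpus. Its accuracy $\mathsf{Acc}(t)$ is the fraction of the $dV$ facts that it knows.

### 2.2 Two augmentation algorithms

**Rephrase.** Draw a uniform entity $x$ and output $(x,\omega_1)$.

**EntiGraph.** Draw a uniform pair $x\ne y$. The *answer* is the first listed word $\omega$ with $x\cdot\omega=y$, or the empty word if there is none. Output $(x,\omega)$.

For either algorithm, the *exposure* $\pi_{u,j}$ is the probability, given the corpus, that one document states the fact $(u,j)$.

## 3 Main result

**Definition 1.** Let $R$ be independent of the list, with $\mathbb P(R=r)=\frac1V(1-\frac1V)^{r-1}$ for $r\ge1$. The *deduplicated sample* is $\omega_R$. Let $\nu_j$ be the expected number of occurrences of relation $j$ in $\omega_R$.

These quantities depend only on the teacher and on $V$.

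**Theorem 1.** *Let $\ell=V^{o(1)}$. The following statements hold for EntiGraph, uniformly over $d$ and over all teachers.*

*(a) The law of the answer, averaged over the corpus, is within total variation distance $V^{-1/3+o(1)}$ of the law of $\omega_R$.*

*(b) Every fact satisfies $\mathbb E\,|V\pi_{u,j}-\nu_j|\le V^{-1/6+o(1)}$.*

*(c) For fixed $\varepsilon>0$ and $t\le V^{7/6-\varepsilon}$,*

$$
\mathbb E\,\Big|\mathsf{Acc}(t)-\frac1d\sum_{j=1}^d\big(1-e^{-\nu_jt/V}\big)\Big|\longrightarrow0 .
$$

*For Rephrase, (b) and (c) hold with $\omega_1$ in place of $\omega_R$ in the definition of $\nu_j$.*

The two algorithms therefore differ in how far down the teacher's list they reach. Part (c) is a mixture of exponentials, the form that Yang et al. (2024) fitted to their measurements. Here its rates are identified in terms of the teacher.

**Sketch of proof.** Each word connects $x$ to $y$ with probability about $1/V$. We must show that these events behave as if they were independent. In any list of about $V$ words, almost every word has a position at which both its prefix and its suffix are rare. We can force the word to connect $x$ to $y$ by swapping two values of one permutation at that position. A word that does not overlap it there needs two separate coincidences to be affected, so the swap rarely changes the outcome of any other word. Repeating the argument for two answers that share a fact gives the variance bound behind (b). Appendix A contains the proof.

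## 4 Theoretical analysis of log-linear scaling

### 4.1 Memoryless teachers

Let $d\ge2$. A *memoryless* teacher emits relation $j$ with probability $p_j>0$ and stops with probability $1-\sum_jp_j>0$. There is a unique way to write

$$
p_j=q_j^{\beta},\qquad \sum_j q_j=1,\qquad \beta>1 .
$$

Define the *cost* $c_j=\log(1/q_j)$, and let $c(\omega)$ be the sum of the costs of the letters of $\omega$. We condition the length to lie between $1$ and $\ell=\lceil L^2\rceil$, so that $P(\omega)\propto e^{-\beta c(\omega)}$.

Changing the temperature of this distribution over words changes $\beta$ and leaves $q$ fixed. The value $\beta=1$ is critical, since the stopping probability vanishes there. We write $\beta=\infty$ for a greedy teacher that ranks words by cost.

**Definition 2.** The teacher is *nondegenerate with precision* $\Delta$ if $\max_jq_j\le1-\delta$ for a fixed $\delta>0$, and

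$$
\sum_{j:\,c_j>\Delta}q_j\le\frac1L,\qquad \log L\le\Delta=o(L).
$$

If $d=V^{o(1)}$, the displayed conditions always hold with $\Delta=\log(dL)$.

### 4.2 Matching upper and lower bounds

**Theorem 2.** *Fix $\beta\in(1,\infty)$, and take a nondegenerate memoryless teacher with precision $\Delta$. For each fact $(u,j)$, with probability $1-o(1)$ uniformly over facts,*

$$
\log\frac1{V\pi_{u,j}}=
\begin{cases}
\beta c_j+O(\Delta)&\text{for Rephrase},\\[2pt]
c_j+(\beta-1)(c_j-L)_++O(\Delta)&\text{for EntiGraph}.
\end{cases}
$$

*For EntiGraph with $\beta=\infty$, the following hold with probability $1-o(1)$. We have $V\pi_{u,j}\le e^{-c_j+O(\Delta)}$, with a matching lower bound when $c_j\le L-6\log L$. We have $\pi_{u,j}=0$ when $c_j>L+5\Delta$.*

*The implied constants depend only on $\delta$ and $\beta$.*

Below cost $L$, EntiGraph thus exposes facts as if the teacher were at its critical temperature. The distribution $q$ is the one that maximizes entropy per unit cost (Shannon, 1948). Appendix B proves the theorem. It also shows that, for finite $\beta$, collecting $V$ distinct words in expectation by rephrasing takes at least $V^{\beta-o(1)}$ samples.

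### 4.3 The log-linear formula

**Corollary 1.** *Suppose that $\log L\ll d=O(L)$ and $\max_jq_j\le1-\delta$. Suppose also that the costs are evenly spread: $\max_j|c_j-\lambda j|=o(d)$ for a fixed $\lambda>0$. Then for $V\le t\le V^2$, with errors tending to zero in probability,*

$$
\mathsf{Acc}_{\rm EntiGraph}(t)=\min\Big\{1,\frac{\log(t/V)}{\lambda d}\Big\}+o(1)\qquad(1<\beta\le\infty),
$$

$$
\mathsf{Acc}_{\rm Rephrase}(t)=\min\Big\{1,\frac{\log(t/V)}{\beta\lambda d}\Big\}+o(1)\qquad(1<\beta<\infty).
$$

*For $\beta=\infty$ and $t\ge V^2$, the accuracy of EntiGraph is $\min\{1,L/(\lambda d)\}+o(1)$.*

Geometric preferences $q_j\propto e^{-\lambda j}$ are an example. Documents contain at most $\lceil L^2\rceil$ facts, so counting stated facts instead of prompts leaves both formulas unchanged.

**Qualitative description.** Both curves are log-linear. A colder teacher flattens the Rephrase curve and leaves the EntiGraph curve unchanged. After about $V^2$ prompts the pairs are exhausted. A greedy teacher then plateaus, and by Theorem 2 a sampling teacher continues at the slope of Rephrase.

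The log-linear shape requires the even spread, but the gain over Rephrase does not. Take Zipf preferences $q_j\propto j^{-a}$ with fixed $a>1$, and $V\le t\le V^2$. Up to polylogarithmic factors, Theorem 2 puts the learning threshold at $j=(t/V)^{1/a}$ for EntiGraph and at $j=(t/V)^{1/(a\beta)}$ for Rephrase.

## 5 Arbitrary corpora

So far the corpus has been random, and the teacher has had preferences only over relations. We now let the corpus be any connected undirected simple graph $G$ on $V$ entities, and give each fact $e$ its own random cost $w_e>0$. The teacher answers a pair with the cheapest path between its entities. We fix $k$ *anchor* entities in advance and pair each with every other entity, using at most $kV$ prompts.

**Theorem 3.** *Suppose that the costs have a joint density on $(0,\infty)^{E(G)}$ that is nonincreasing in each coordinate. Then the expected number of distinct facts stated is at most*

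$$
V(1+6\log_2k).
$$

*On the complete graph with i.i.d. exponential costs and $k<V$, it is at least $\frac V2\log k$.*

The costs may be dependent, and each may have its own scale. Some condition on them is necessary. If all costs on the complete graph lie in $[1,2)$, every prompt is answered by its own edge. Appendix C contains the proof.

## 6 Discussion

### 6.1 Limitations

These are theorems about a model. The student memorizes, and the teacher conditions exactly and never states a false fact. In Theorems 1 and 2, the teacher's preferences cannot depend on the entities that it visits. The exact curve for general teachers is proved only for $t\le V^{7/6-\varepsilon}$. Theorem 3 concerns anchors fixed in advance, and does not give an upper bound of order $V\log(t/V)$ for every choice of $t$ prompts.

### 6.2 Future directions

**Larger budgets and larger prompts.** It would be useful to extend Theorem 1(c) toward $t=V^2$, and to find its analogue for triples of entities.

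**An empirical test.** Corollary 1 suggests that lowering the generation temperature should reduce the slope for paraphrasing much more than the slope for entity prompting.

### 6.3 Conclusion

On a random knowledge graph, a prompt consisting of two entities turns a corpus-independent teacher into its deduplicated version. This gives a precise form to the idea that combinatorial prompts supply diversity. For memoryless teachers with evenly spread surprisals, the model yields log-linear scaling and a steeper slope than paraphrasing.

## References

- A. Aamand and M. Thorup. Non-empty bins with simple tabulation hashing. *SODA*, 2019.
- D. Aldous and S. Bhamidi. Edge flows in the complete random-lengths network. *Random Structures & Algorithms*, 2010.
- I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 1993.
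- A. Barbour, L. Holst and S. Janson. *Poisson Approximation*. Oxford, 1992.
- C. Bordenave, P. Caputo and J. Salez. Cutoff at the "entropic time" for sparse Markov chains. *Probability Theory and Related Fields*, 2019.
- A. Broder and E. Shamir. On the second eigenvalue of random regular graphs. *FOCS*, 1987.
- E. Dohmatob, Y. Feng, P. Yang, F. Charton and J. Kempe. A tale of tails: model collapse as a change of scaling laws. *ICML*, 2024.
- S. Ermon, C. Gomes, A. Sabharwal and B. Selman. Taming the curse of dimensionality: discrete integration by hashing and optimization. *ICML*, 2013.
- A. Frieze and W. Pegden. Spanners in randomly weighted graphs: independent edge lengths. arXiv:2105.01718, 2021.
- S. Han et al. Synthetic mixed training: scaling parametric knowledge acquisition beyond RAG. arXiv:2603.23562, 2026.
- M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.
- W. Kool, H. van Hoof and M. Welling. Stochastic beams and where to find them. *ICML*, 2019.
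- P. Maini et al. Rephrasing the web: a recipe for compute and data-efficient language modeling. *ACL*, 2024.
- Y. Peres, D. Sotnikov, B. Sudakov and U. Zwick. All-pairs shortest paths in $O(n^2)$ time with high probability. *Journal of the ACM*, 2013.
- C. Shannon. A mathematical theory of communication. *Bell System Technical Journal*, 1948.
- L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.
- Z. Yang. Continually self-improving AI. arXiv:2603.18073, 2026.
- Z. Yang, N. Band, S. Li, E. Candès and T. Hashimoto. Synthetic continued pretraining. arXiv:2409.07431, 2024.

## A Proof of Theorem 1

Put $n=\lceil VL\rceil$, $K=V^{2/3}$ and $\eta=V^{-1/3}$. The notation $O^*$ hides factors polynomial in $\ell$ and $L$.

### A.1 Revealing the corpus

Condition on $O(\ell)$ edges, and fix a set of $O(\ell)$ entities that contains their endpoints. Call these edges and entities *old*. We follow walks forward or backward, revealing unknown edges as they are needed.

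The endpoint of a newly revealed edge is uniform over $V-O(\ell)$ entities. If it is old or has already appeared, we call the step a *coincidence*. Otherwise the endpoint is *fresh*. Over $O(\ell)$ steps,

$$
\mathbb P(\text{at least one coincidence})=O(\ell^2/V),\qquad
\mathbb P(\text{at least two})=O(\ell^4/V^2).\tag{1}
$$

Consider a forward walk between old entities. A fresh entity has no known outgoing edge. So once the walk takes an unknown edge, it keeps revealing edges until a coincidence occurs. This has two consequences.

- With no coincidence, the walk uses only old edges.
- With exactly one coincidence, its new edges form a single directed path with fresh interior, which we call the *excursion*. It begins at the first unknown step. It ends at an old entity, because otherwise the walk could not return to the old entities. The walk may traverse it more than once.

### A.2 Most words have a rare position

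Let $W$ be a set of at most $2n$ nonempty words of length at most $\ell$. A word is a *frequent prefix* if it is empty or begins more than $K$ words of $W$. Define frequent suffixes in the same way. There are at most $1+2n\ell/K=O^*(V^{1/3})$ of each.

Given a factorization $\omega=ajb$ with $j$ a letter, call a word *related* to $\omega$ if it begins with $aj$, ends with $jb$, or contains $\omega$ as a contiguous block. Call $\omega$ *splittable* if, for some factorization, at most $3K$ words of $W$ are related to it. We fix one such factorization.

**Lemma 1.** *All but $O^*(K)$ words of $W$ are splittable.*

*Proof.* Exclude the $O^*(V^{2/3})$ concatenations of a frequent prefix with a frequent suffix. Also exclude the words contained in more than $K$ members of $W$. There are at most $2n\ell^2/K$ of these.

For any remaining $\omega$, let $a$ be its longest frequent prefix. The empty suffix is frequent, so $a\ne\omega$ and we can write $\omega=ajb$. The prefix $aj$ is not frequent, by maximality. The suffix $jb$ is not frequent, because $\omega$ was not excluded. ∎

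### A.3 Many words act as independent trials

Let $B$ be a set of at most $2\ell$ edges, with endpoints in a set $A$ of at most $2\ell+2$ entities. A *test* is a triple $(x,\omega,y)$, with $x,y\in A$ and $1\le|\omega|\le\ell$, that satisfies two conditions:

- **(T1)** $B$ has no edge out of $x$ labeled by the first letter of $\omega$, and no edge into $y$ labeled by its last letter.
- **(T2)** $B$ has no directed walk from $y$ to $x$. In particular, $x\ne y$.

The test *holds* if $x\cdot\omega=y$.

**Lemma 2.** *Let $\mathcal T$ be any set of at most $2n$ tests. Conditionally on the corpus containing $B$,*

$$
\mathbb P(\text{no test in }\mathcal T\text{ holds})=(1-1/V)^{|\mathcal T|}+O^*(\eta).
$$

*Proof.* **Step 1: a single test.** By (T1), a test needs a coincidence, so it holds with probability $O^*(1/V)$. Say that it holds *cleanly* if the interior entities of its walk are distinct and lie outside $A$.

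Suppose that it holds with exactly one coincidence. By (T1), the excursion starts at $x$ and ends at $y$. If the walk continued after completing the excursion, it would have to return to $x$ within $B$, which (T2) forbids. So the walk is the excursion, and (1) gives

$$
\mathbb P(\text{the test holds, but not cleanly})=O^*(V^{-2}).\tag{2}
$$

Apply Lemma 1 to the set of words in $\mathcal T$. Each word belongs to at most $|A|^2$ tests. Discarding the tests with unsplittable words changes both sides of the claim by $O^*(\eta)$. We therefore consider only the remaining tests.

**Step 2: forcing a test.** Fix a test $g=(x,ajb,y)$. Reveal the *head*, which is the walk of $a$ from $x$ to an entity $z$. Then reveal backward the *tail*, which is the walk of $b$ from an entity $z'$ to $y$. Either may be empty.

Let $F$ be the event that no coincidence occurs here. Then $\mathbb P(F)=1-O^*(1/V)$. On $F$, let $B'$ consist of $B$, the head and the tail. By (T1) and freshness, $B'$ has no $j$-edge out of $z$ or into $z'$.

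Let $f$ be the $j$-edge $z\to z'$, and put $B''=B'\cup\{f\}$. The test $g$ holds cleanly exactly when $F$ occurs and $f$ is present. Given $B'$, the edge $f$ is present with probability $1/(V-O(\ell))$.

Let $\sigma$ be uniform given $B'$, and put $z^*=\sigma_j^{-1}(z')$. Obtain $\sigma'$ by exchanging the values of $\sigma_j$ at $z$ and $z^*$. The map $\sigma\mapsto(\sigma',z^*)$ is a bijection onto the pairs consisting of a corpus containing $B''$ and an entity with no outgoing $j$-edge in $B'$. So $\sigma'$ is uniform given $B''$, and $z^*$ is independent of it and uniform over $V-O(\ell)$ entities.

**Step 3: related tests.** No test $h\ne g$ is satisfied by a walk inside $B''$. Indeed, by (T1), such a walk starts with the first edge of $g$. It must then follow $g$ to $y$. By (T2), any continuation stays in $B$, and this contradicts (T1) for the last edge of $h$.

Hence every $h\ne g$ holds with probability $O^*(1/V)$, in each of $\sigma$ and $\sigma'$. There are $O^*(K)$ tests whose words are related to $ajb$. The probability that any of them other than $g$ changes its outcome is $O^*(\eta)$.

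**Step 4: unrelated tests.** Suppose that the word of $h$ is unrelated to $ajb$. If its outcome changes, then $h$ holds in one of the two corpora by a walk that uses an exchanged edge. There are four cases. In the last three, we show that one coincidence cannot suffice. There, the old entities are those of $A$, the head and the tail.

1. *In $\sigma'$, the walk uses the $j$-edge out of $z^*$.* Since $z^*$ is independent of $\sigma'$, this has probability $O^*(V^{-2})$.

2. *In $\sigma'$, the walk uses $f$.* Suppose that there is one coincidence relative to $B''$. The word does not begin with $aj$, so the excursion does not start at a tail entity outside $A$. Each use of $f$ is therefore followed by the whole tail.

   If the excursion does not end at a head entity outside $A$, each use of $f$ is also preceded by the whole head. The word then contains $ajb$.

   If the excursion does end at such an entity, the last edge of $g$ is the only available edge outside $B$ that enters $A$. By (T1), the walk ends with that edge. Tracing backward shows that the word ends with $jb$. Both conclusions contradict unrelatedness.

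3. *In $\sigma$, the walk uses the $j$-edge out of $z$.* With one coincidence relative to $B'$, this edge starts the excursion. By (T1), the part of the walk before it is exactly the head. So the word begins with $aj$, a contradiction.

4. *In $\sigma$, the walk uses the $j$-edge into $z'$.* With one coincidence relative to $B'$, this edge ends the excursion. By (T1), the walk ends with the last edge of the tail, or with this edge if the tail is empty. Tracing backward shows that the word ends with $jb$, a contradiction.

By (1), each unrelated test changes its outcome with probability $O^*(V^{-2})$. The sum over all of them is $O^*(1/V)$.

**Step 5: a recursion.** Let $E$ be any event determined by the tests other than $g$. Steps 3 and 4 give

$$
|\mathbb P(E\mid B'')-\mathbb P(E\mid B')|=O^*(\eta).
$$

Averaging over $B'$ and using (2), we obtain

$$
\mathbb P(E\cap\{g\text{ holds}\})=\mathbb P(E)/V+O^*(\eta/V).
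$$

Order the tests, and let $P_i$ be the probability that none of the first $i$ holds. Then $P_i=(1-1/V)P_{i-1}+O^*(\eta/V)$. Iterating at most $2n$ times proves the lemma. ∎

### A.4 Answers that pass through a given fact

Fix a list and truncate it to its first $n$ words. A *marked word* $(r,i)$ is the word $\omega_r$ with its $i$-th letter distinguished. Given an entity $u$, there is a unique walk with word $\omega_r$ whose $i$-th step leaves $u$. Let $I_u(r,i)$ be the indicator that this walk is simple and that no earlier word in the list connects its endpoints.

Define $I'_u$ in the same way for a second fixed list. Put $\gamma_r=(1-1/V)^{r-1}$.

**Lemma 3.** *For all but $O^*(K)$ marked words,*

$$
\mathbb E\,I_u(r,i)=\gamma_r+O^*(\eta).
$$

*For all but $O^*(VK)$ pairs of marked words with the same marked letter,*

$$
\mathbb E\,I_u(r,i)I'_u(r',i')=\gamma_r\gamma_{r'}+O^*(\eta).
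$$

*Proof.* We prove the second statement. The first follows from the same argument with a single walk. By Lemma 1, we may assume that each word is splittable in its own list.

Align the two words at their marks. Write them as $a_1sb_1$ and $a_2sb_2$, where $s$ is the maximal common block that contains the mark. Reveal both walks outward from $u$. With probability $1-O^*(1/V)$ there is no coincidence, and their union $B$ is an oriented tree. Condition on such a $B$, with vertex set $A$.

For $m=1,2$, let $x_m,y_m$ be the endpoints of walk $m$, and let $f_m$ be the edge at its splitting position. Call the earlier words of list $m$ its *competitors*. Set aside two kinds of competitors:

- those related to word $m$;
- those that concatenate the word of a walk in $B$ starting at $x_m$ with the word of a walk in $B$ ending at $y_m$.

This removes at most $3K+|A|^2$ words. The only walk from $x_m$ to $y_m$ in $B$ is walk $m$ itself. So each removed word connects $x_m$ to $y_m$ with probability $O^*(1/V)$.

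From every other competitor, delete the longest prefix that is a walk in $B$ from $x_m$, and the longest suffix that is a walk in $B$ to $y_m$. What remains is a triple $(x',\omega',y')$ that has a nonempty word and satisfies (T1). Neither deleted piece uses $f_m$, since the competitor is unrelated. So $x'$ and $y'$ lie on the $x_m$-side and the $y_m$-side of $f_m$ respectively, which gives (T2).

The competitor connects $x_m$ to $y_m$ exactly when this test holds. Distinct competitors in one list give distinct tests, because paths in $B$ are unique.

Suppose that a test arises from both lists. Then $x'$ is reachable in $B$ from both $x_1$ and $x_2$, so the competitor in list 2 begins with $a_2$. Similarly, it ends with $b_2$. If more than $K$ tests are shared, then $a_2$ is a frequent prefix and $b_2$ is a frequent suffix of list 2. The marked pair is determined by the first marked word, the block $s$, and the words $a_2$ and $b_2$. So this happens for only $O^*(VK)$ pairs.

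For all other pairs, the number of distinct tests is $(r-1)+(r'-1)-O^*(K)$. Lemma 2 completes the proof. ∎

### A.5 Completing the proof

**Part (a).** Condition on the list. For a listed word with $r\le n$, the probability that the answer is $\omega_r$ and has a simple walk is

$$
\frac1{V(V-1)}\sum_u\mathbb E\,I_u(r,1).
$$

Apply (2) with $B$ empty and $A=\{x,y\}$. It shows that some word among the first $n$ connects the prompt by a nonsimple walk with probability only $O^*(1/V)$. Lemma 3 now gives

$$
\sum_{r}\big|\mathbb P(\text{the answer is }\omega_r)-\gamma_r/V\big|=O^*(\eta),
$$

where the sum is over listed words with $r\le n$.

If the list has at most $n$ words, both laws put their remaining mass on the empty word. Otherwise $\mathbb P(R>n)\le1/V$, so both remaining masses are $O^*(\eta)$. Averaging over the list proves (a).

**Part (b).** Define

$$
X_{u,j}=\frac1{V-1}\,\mathbb E_{\rm list}\sum_{(r,i)\text{ with letter }j}I_u(r,i).
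$$

Given the corpus, $X_{u,j}/V$ is the probability that the answer is simple, has index at most $n$, and states $(u,j)$. In particular, $X_{u,j}\le V\pi_{u,j}$. By symmetry in $u$ and the proof of (a),

$$
\mathbb E[V\pi_{u,j}-X_{u,j}]\le\ell\,\mathbb P(\text{the answer is nonsimple or has index}>n)=O^*(\eta).
$$

Write $X_{u,j}^2$ as an expectation over two independent lists. Each has at most $n\ell$ marked words, so Lemma 3 gives

$$
\mathbb EX_{u,j}=\nu_j+O^*(\eta),\qquad \mathbb EX_{u,j}^2=\nu_j^2+O^*(\eta).
$$

Since $\nu_j\le\ell$, it follows that $\mathbb E|X_{u,j}-\nu_j|=O^*(\eta^{1/2})$. This proves (b).

**Part (c).** Given the corpus, a fact is missed with probability $(1-\pi_{u,j})^t$. We have

$$
\big|(1-\pi_{u,j})^t-e^{-\nu_jt/V}\big|\le\frac tV\,|V\pi_{u,j}-\nu_j|+O(\ell/V).
$$

By (b), the right side has expectation $o(1)$. Replacing one document changes the accuracy by at most $\ell/(dV)$. By the Efron–Stein inequality, the variance of the accuracy given the corpus is at most $t\ell^2/(dV)^2=o(1)$. This proves (c).

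**Rephrase.** Every entity on the walk is uniform, because the relations are permutations. So the expected number of traversals of $(u,j)$, given the corpus, is exactly $1/V$ times the expected number of occurrences of $j$ in $\omega_1$. By (1), the walk is nonsimple with probability $O^*(1/V)$. Symmetry in $u$ gives (b) with error $O^*(1/V)$, and (c) follows as above. ∎

## B Proof of Theorem 2 and Corollary 1

Give each word the mass $q(\omega)=e^{-c(\omega)}$. Every cost is at least $\delta$, and the words of each length have total mass one. So at most $(1+s/\delta)e^s$ words have cost at most $s$. For $\theta>1$, summing over all words, including the empty word, gives

$$
S(\theta):=\sum_\omega e^{-\theta c(\omega)}\le\frac1{1-(1-\delta)^{\theta-1}} .
$$

Put $\theta_0=1+1/L$. Then $S(\theta_0)=O(L)$, and $S(\beta)=O(1)$ for finite $\beta$.

Call a letter *light* if its cost is at most $\Delta$. For $0<s\le L$, let $\mathcal F_s$ be the set of words in light letters whose cost first reaches $s$ at their last letter. Their costs lie in $[s,s+\Delta)$.

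Draw letters independently from $q$ until the total cost reaches $s$. All of them are light with probability at least $(1-1/L)^{L/\delta+1}\ge\kappa$, for a constant $\kappa>0$. Therefore

$$
q(\mathcal F_s)\ge\kappa,\qquad|\mathcal F_s|\ge\kappa e^s.\tag{3}
$$

By the same argument, the members of $\mathcal F_s$ that begin with a light letter $j$ have mass at least $\kappa q_j$.

**Lemma 4.** *With probability $1-o(1)$, every pair $x\ne y$ is connected by a word of cost at most $D^*=L+5\Delta$.*

*Proof.* Let $s=L/2+\log L$. From $x$, explore the tree of prefixes of $\mathcal F_s$ in order of increasing cost. When a word lands on an entity already seen, delete that word and its descendants. The tree has at most $V^{1/2+o(1)}$ nodes.

At most $V^{1/5+o(1)}$ words have cost at most $L/5$. Two coincidences among them have probability at most $V^{-6/5+o(1)}$. The total number of coincidences is dominated by a binomial variable of mean $V^{o(1)}$, so it exceeds $V^{1/10}$ with probability $o(V^{-2})$. With probability $1-o(1)$, neither event occurs for any $x$.

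One early coincidence affects only one first letter, and leaves mass at least $\kappa(\delta-1/L)$ in $\mathcal F_s$. The later coincidences remove mass at most $V^{1/10}V^{-1/5}$. So at least $\frac{\kappa\delta}2L\sqrt V$ words of $\mathcal F_s$ survive, and their endpoints are distinct. The same holds for the backward exploration from every $y$.

Fix $x,y$, and condition on two explorations with these properties. If they meet, there is a connecting word of cost at most $2(s+\Delta)$. Otherwise, let $X$ and $Y$ be their sets of surviving endpoints. No edge out of $X$ or into $Y$ has been revealed. For a fixed light letter $j$,

$$
\mathbb P\big(\sigma_j(X)\cap Y=\emptyset\big)\le e^{-|X||Y|/V}=e^{-\Omega(L^2)}.
$$

A union bound over pairs gives connecting words of cost at most $2s+3\Delta\le D^*$. ∎

These words have length $O(L)$, so they respect the length limit $\ell$.

**Upper bound for EntiGraph.** Work on the event of Lemma 4. Let $D(x,y)$ be the least cost of a connecting word. For finite $\theta\in(1,\beta]$, a connecting word $\omega$ is the answer to $(x,y)$ with probability at most

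$$
e^{-\theta(c(\omega)-D(x,y))}\le e^{-\theta(c(\omega)-D^*)} .
$$

A walk through $(u,j)$ is determined by its words before and after that edge. Summing over these words gives

$$
\pi_{u,j}\le\frac{S(\theta)^2\,e^{\theta(D^*-c_j)}}{V(V-1)} .
$$

The choice $\theta=\theta_0$ gives $V\pi_{u,j}\le e^{-c_j+O(\Delta)}$. For finite $\beta$, the choice $\theta=\beta$ gives $V\pi_{u,j}\le e^{-L-\beta(c_j-L)+O(\Delta)}$. For $\beta=\infty$, no answer contains a letter of cost greater than $D^*$.

**Lower bound for EntiGraph.** Put $s_0=L-6\log L$. Call a nonempty word $\omega$ *good* if

$$
\sum_{\omega'\ne\omega:\ u\cdot\omega'=u\cdot\omega}e^{-\theta_0(c(\omega')-s_0)}<1 .
$$

The sum is over words of length at most $\ell$, including the empty word. Two distinct words from $u$ can share an endpoint only through a coincidence. By (1), the sum has mean $O(\ell^2S(\theta_0)e^{\theta_0s_0}/V)=O(1/L)$. So each word is good with probability $1-O(1/L)$.

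If $\omega$ is good, every term in the sum is less than one. Thus every competing word costs more than $s_0$, and in particular $u\cdot\omega\ne u$. For finite $\beta$, the inequality also remains true with $\beta$ in place of $\theta_0$. The prompt $(u,u\cdot\omega)$ then has answer $\omega$ with probability at least

$$
\tfrac12\min\{1,e^{-\beta(c(\omega)-s_0)}\}.
$$

For $\beta=\infty$, the answer is certainly $\omega$ if $c(\omega)\le s_0$.

Suppose that $c_j\le s_0$. At least $\kappa e^{s_0-c_j-\Delta}$ words begin with $j$ and cost at most $s_0$. This follows from (3) when $s_0-c_j>\Delta$, and from the one-letter word $j$ otherwise. By Markov's inequality, at least half of them are good with probability $1-O(1/L)$. Each good word contributes at least $1/(2V^2)$ to $\pi_{u,j}$. Hence $V\pi_{u,j}\ge e^{-c_j-O(\Delta)}$.

If $c_j>s_0$ and $\beta$ is finite, use only the one-letter word $j$. When it is good, $V\pi_{u,j}\ge\frac12e^{-L-\beta(c_j-s_0)}$. This is the claimed bound.

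**Rephrase.** The normalizing constant $Z$ of $P$ satisfies

$$
\tfrac12e^{-(\beta-1)\Delta}\le\sum_jq_j^\beta\le Z\le S(\beta).
$$

The one-letter word gives a lower bound on the exposure, and the expected number of occurrences of $j$ gives an upper bound:

$$
e^{-\beta c_j}/Z\le V\pi_{u,j}\le S(\beta)^2e^{-\beta c_j}/Z .
$$

This completes the proof of Theorem 2. ∎

For the claim after the theorem, note that the expected number of distinct words in $N$ samples is at most

$$
\sum_\omega\min\{1,NP(\omega)\}\le(N/Z)^{\theta_0/\beta}S(\theta_0).
$$

This can reach $V$ only if $N\ge V^{\beta-o(1)}$.

*Proof of Corollary 1.* Take $\Delta=\log(dL)=o(d)$ and a large constant $C$. A fact is learned with probability $1-o(1)$ if $t\pi_{u,j}\to\infty$, and with probability $o(1)$ if $t\pi_{u,j}\to0$.

For EntiGraph with $t\le V^2$, Theorem 2 gives the first case when $c_j\le\log(t/V)-C\Delta$ and the second when $c_j\ge\log(t/V)+C\Delta$. Only $o(d)$ relations lie between these thresholds, so counting relations and applying Markov's inequality gives the formula. The same argument applies to Rephrase with threshold $\log(t/V)/\beta$, and to the greedy plateau with threshold $L$. ∎

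## C Proof of Theorem 3

Shortest paths are almost surely unique. For $k=1$ the answers form a tree, so assume $k\ge2$ and put $b=\lfloor\log_2k\rfloor$.

For an edge $e=uv$, let $D_e$ denote distance in $G-e$. Let $\rho_e(u)$ be the least radius at which the closed $D_e$-ball around $u$ contains at least $k$ entities, or $\infty$ if there is no such radius. Put

$$
\rho_e=\max\{\rho_e(u),\rho_e(v)\},\qquad s_e^x=|D_e(x,u)-D_e(x,v)| .
$$

None of these quantities depends on $w_e$. If a shortest path from $x$ uses $e$, then $w_e\le s_e^x\le D_e(u,v)$. So every stated edge is of one of two kinds:

- *short*, meaning $w_e\le\min\{D_e(u,v),3\rho_e\}$;
- *long* for some anchor $x$, meaning $3\rho_e<w_e\le s_e^x$.

Given the other costs, $w_e$ has a nonincreasing density.

**Short edges.** Put $M_e=\min\{D_e(u,v)/(2b),\rho_e/b\}$, and let $H$ consist of the edges with $w_e<M_e$. Then $H$ has no cycle of length at most $2b+1$, since the heaviest edge of such a cycle would violate the definition.

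Suppose that a subgraph of $H$ has minimum degree at least three, and let $e=uv$ be its heaviest edge. The nonbacktracking walks in this subgraph that start at $u$, avoid $e$ and have at most $b$ steps reach at least $2^{b+1}-1\ge k$ distinct entities. The same holds at $v$. So $\rho_e\le bw_e$, a contradiction.

Every subgraph of $H$ therefore has a vertex of degree at most two, and $|H|\le2V$. A short edge satisfies $w_e\le3bM_e$. By monotonicity of the density, the expected number of short edges is at most $3b\,\mathbb E|H|\le6bV$.

**Long edges.** Fix an anchor $x$. Call $e$ a *gateway* if $\rho_e<w_e<s_e^x-2\rho_e$. Orient it as $u\to v$ with $D_e(x,u)<D_e(x,v)$, and let $U_e$ be the $D_e$-ball of radius $\rho_e(v)$ around $v$. For $z\in U_e$,

$$
D_e(x,u)+w_e+D_e(v,z)<D_e(x,v)-\rho_e\le D_e(x,z).
$$

So the shortest path from $x$ to $z$ uses $e$, in the direction $u\to v$.

We claim that the sets $U_e$ are disjoint. Suppose that $z\in U_e\cap U_{e'}$, with $e=uv$ before $e'=u'v'$ on the path to $z$. The distance from $v$ to $v'$ is at most $\rho_e(v)$. At least $k$ entities lie within distance $\rho_{e'}(u')<w_{e'}$ of $u'$, and all of them are at distance less than $\rho_e(v)$ from $v$. Since $\rho_e(v)<w_e$, these distances are the same in $G-e$. This contradicts the minimality of $\rho_e(v)$.

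Each $U_e$ has at least $k$ entities, so there are at most $V/k$ gateways. Shifting an interval to the left cannot decrease its probability, so

$$
\mathbb P(3\rho_e<w_e\le s_e^x)\le\mathbb P(\rho_e<w_e<s_e^x-2\rho_e).
$$

Summing over edges and over the $k$ anchors bounds the expected number of long edges by $V$. Adding the short edges proves the upper bound.

**Lower bound.** On the complete graph with i.i.d. exponential costs, the shortest-path tree from $u$ is a uniform random recursive tree with exchangeable labels (see Peres et al., 2013). The subtrees at its root therefore partition the other entities as a Chinese restaurant process with parameter one. Any $k$ of these entities meet $\sum_{i\le k}1/i\ge\log k$ subtrees in expectation.

Every entity is paired with at least $k$ others, so at least $\log k$ of its edges are stated in expectation. Summing over entities and dividing by two completes the proof. ∎
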